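# The Exact Long-Run Value of Ex Post Individually Rational Demand Response With a Brownian Private Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract.** An incentive-based Demand Response (DR) program pays for reductions below a baseline that only the consumer knows, and it is expected not to leave the consumer worse off. We determine the most that such a program can save in the long run when the baseline drifts. In our model the consumer is risk neutral, and its baseline is a known profile plus a privately observed Brownian motion. Its concave utility has a known shape with curvature bounded above and below, and there is no discounting. We prove that no ex post individually rational program of length $T$ saves more than $\bar sT+V$ in expectation, whatever reports, lotteries or penalties it uses. The rate $\bar s$ solves a static problem, and the constant $V$ is given in closed form. We construct a self-reported baseline mechanism that is exactly truthful and saves $\bar sT+V-o(1)$ as $T\to\infty$. For quadratic utility with price sensitivity $d$, a constant value $w$ of load reduction and baseline volatility $\sigma$, we get $\bar s=0$ and $V=3d^3w^4/(8\sigma^2)$. In this case the total saving is bounded, however long the program runs. We also find the exact long-run value when the consumer may lose up to $L$. The constant $V$ is then replaced by a quantity that grows as $L^{2/3}$.

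## I. Introduction

Demand Response (DR) programs allow a System Operator (SO) to buy load reductions when supply is expensive. In an incentive-based program, the consumer keeps its flat retail rate and is paid for consuming less than a baseline. The attraction is that the consumer can only gain. The difficulty is that the baseline is a counterfactual, which the consumer knows and can inflate [2], [3].

Muthirayan *et al.* [1] proposed that consumers report their own baselines. Each consumer is called with probability $p$ and paid $\pi_2$ per unit of reduction. Otherwise it is penalized for deviating from its report. They observed that the report is unbounded without a penalty, and that a penalty can hurt an honest consumer whose demand is uncertain. They added a deadband to protect such a consumer.

Their analysis points to a further obstacle. With quadratic utility and penalty, the proof of [1, Theorem 3] shows that an uncalled consumer raises its mean consumption by $dp\pi_2/(1-p)$, where $d$ is its price sensitivity. A called consumer lowers its consumption by $d\pi_2$. Weighted by $1-p$ and $p$, these two changes cancel, so the recruited pool delivers no net reduction.

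A repeated program has more instruments. It can start from a baseline measured before enrollment, track that baseline through reports, and use future rewards in place of penalties. But baselines drift as occupancy and equipment change, which is why operators use moving averages [4]. The standard model behind such forecasts is a random walk [5]. We therefore ask: *how much can any program save on a consumer whose baseline is a private random walk, if that consumer must not lose?*

### A. Our Contribution

We answer this question exactly in the limit of a long program. The consumer is risk neutral, its baseline is a known profile plus a Brownian motion, and its discomfort from changing consumption is a known, smooth, strongly convex function. The SO can commit, and neither party discounts.

1. **A bound for every program.** If the consumer never ends up worse off, the expected saving over a horizon $T$ is at most
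$$\bar sT+V,\qquad V=3\left(\int_0^{\bar g}\sqrt{s(g)-\bar s}\,dg\right)^2 .$$
Here $s$ is a static virtual surplus function, with minimum $\bar s$ first reached at $\bar g$ (Theorem 1).
2. **A mechanism that attains it.** We give an explicit self-reported baseline mechanism whose saving is within $o(1)$ of this bound as $T\to\infty$. Truthful reporting is optimal among all strategies with finite expected discomfort. There are no penalties, and a truthful consumer is at least as well off as under the flat rate at every date (Theorems 2 and 3).
3. **The value of liability.** If the consumer may lose up to $L$, then $V$ is replaced by $V+L$ for $L\le 2V$, and by $3(VL^2/4)^{1/3}$ for $L\ge2V$. An entry fee attains this value in the limit.

For quadratic utility and a constant value of reduction, $\bar s=0$. The total saving is then bounded uniformly in $T$. For quadratic utility we prove boundedness in two further settings: when the value of reduction is constant and payments need only be nonnegative, and when the hourly baselines drift with a nonsingular covariance (Theorems 4 and 5). We do not determine the exact constants in these two settings in general.

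### B. Related Work

*Self-reported baselines.* The mechanism in [6] is truthful for deterministic piecewise linear utilities, and that paper leaves general concave and uncertain utilities open. Random calling is also used in [7]. Satchidanandan *et al.* [8] allow general costs, with types that are independent across days, penalties that grow without bound, and participation in the long-run average. In [9], a fixed mean baseline is learned with polylogarithmic regret. None of these models has a drifting private baseline. With drift, our bound implies that every program with bounded liability falls short of the first best by an amount linear in $T$.

*Contracts for reductions.* Static problems with a private baseline are studied in [3] for peak time rebates and in [10] for ecosystem services. Continuous-time DR with hidden effort is solved in [11].

*Dynamic mechanism design.* The virtual surplus goes back to Myerson [12]. Our Lemma 2 is a form of the dynamic envelope condition [13], [14], [15], proved by a change of measure as in [14]. Ex post participation and liquidity constraints have been studied with two stages [16], independent values [17], and two Markov types [18].

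The closest work is by DeMarzo and Sannikov [19], who combine limited liability with a persistent Brownian state in a model of the firm. The use of Lagrange multipliers as state variables, which we adopt, appears in that line of work [19], [20]. Solutions based only on local incentive constraints often fail to be globally incentive compatible when types are persistent [21]. What is new here is the closed-form value for a whole class of utilities, together with a proof of global incentive compatibility that needs no regularity assumption on the virtual surplus.

Section II sets up the model. Section III proves the bound, and Section IV gives the mechanism that attains it. Section V treats the two further settings, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Setup

This section describes the market, the consumer and the class of programs. Table I lists the main symbols.

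**Table I. Notation**

| Symbol | Meaning |
|---|---|
| $b,\ f,\ q$ | True baseline, reported baseline, consumption |
| $x=b-q$ | True load reduction |
| $w$ | Wholesale price minus retail price |
| $\sigma B_t$ | Privately observed drift of the baseline |
| $C,\ S,\ \pi$ | Discomfort, surplus and exposure of a reduction |
| $P,\ R$ | Total payment and total net benefit to the consumer |
| $L$ | Largest loss the consumer may suffer |
| $J$ | Expected saving of the SO |

### A. Market Model

Dates are $t\in[0,T]$. Each date consists of slots $j\in[0,1]$, which represent the hours covered by the program. A unit of reduction in slot $j$ saves the SO $w(j)$. The function $w$ is bounded and measurable, and $\bar w=\int_0^1w(j)\,dj>0$. A program that covers only identical DR events, as in [1], has constant $w$. A program that also covers off-peak hours has nonconstant $w$.

### B. Consumer Model

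The consumer's baseline is the consumption it would choose at the retail price. We take it to be
$$b_t(j)=a_t(j)+\sigma B_t ,\tag{1}$$
where $a$ is a known profile, $\sigma>0$, and $B$ is a standard Brownian motion observed only by the consumer.

Consuming $b-x$ instead of $b$ lowers the consumer's utility, net of its retail bill, by $c(x)$. We assume that $c$ is twice continuously differentiable, with
$$c(0)=c'(0)=0,\qquad 0<c_1\le c''\le c_2 .$$
The quadratic utility of [1] gives $c(x)=x^2/(2d)$. Reductions may have either sign, and we impose no sign constraint on consumption.

For a reduction profile $x\in L^2[0,1]$, define
$$C(x)=\int_0^1c(x(j))\,dj,\qquad S(x)=\int_0^1w(j)x(j)\,dj-C(x),\qquad \pi(x)=\sigma\int_0^1c'(x(j))\,dj .$$
We call $\pi(x)$ the *exposure* of the profile. It is the marginal discomfort that the consumer avoids by overstating $B_t$ when it is asked to deliver $x$.

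### C. Incentive-Based Demand Response Programs

In a *program*, the SO commits to a rule that turns messages, meter readings and an exogenous random element $\xi$ into instructions and a total payment $P$. Penalties are negative payments. The element $\xi$ is independent of $B$ and includes all calling lotteries.

A *strategy* chooses messages and consumption at date $t$ from the past of $B$ and the part of $\xi$ that the consumer has seen. Only strategies with finite expected discomfort are allowed. A strategy determines measurable outcome maps $q(B,\xi)$ and $P(B,\xi)$, where $q_t$ depends on $B$ only up to date $t$.

The SO learns about $B$ only through the consumer. We use this in the following form, which is our only structural assumption on programs. If $\tilde B$ is adapted to $B$ and has a law equivalent to that of $B$, the consumer can run its strategy on $\tilde B$. It then obtains $q(\tilde B,\xi)$ and $P(\tilde B,\xi)$.

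### D. SO's Optimization Problem

The consumer's net benefit relative to the flat rate, and the SO's expected saving, are
$$R=P-\int_0^TC(x_t)\,dt,\qquad J=\mathbb E\left[\int_0^T\!\!\int_0^1wx_t\,dj\,dt-P\right]=\mathbb E\int_0^TS(x_t)\,dt-\mathbb ER .\tag{2}$$

**Definition 1.** A program, together with a strategy, is *feasible* if $P$ is integrable, the strategy maximizes $\mathbb ER$, and $\mathbb ER\ge0$. It has *liability* $L\ge 0$ if $R\ge-L$ almost surely. It is *ex post individually rational* if $L=0$. We write $J_T(L)$ for the supremum of $J$ over feasible programs with liability $L$.

This definition restricts only the total over the whole program, so penalties at individual dates are allowed.

## III. A Bound on the Saving of Every Program

We first study a static problem in which exposure has a price $g$. We then show that the liability constraint makes this price rise over time.

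### A. The Virtual Surplus

Define
$$s(g)=\sup_x\ \{S(x)-g\,\pi(x)\}.\tag{3}$$
The first-best rate of saving is $s(0)$. With unlimited liability the SO obtains $s(0)T$, by paying $w$ per unit below $a$ and charging a fixed fee.

**Lemma 1.** *The function $s$ is finite and convex, and has a smallest minimizer $\bar g>0$. Let $\bar s=s(\bar g)$.*

*(i) There are maximizers $x_g$ in (3), jointly measurable and uniformly bounded for $g\in[0,\bar g]$, such that $-\pi_g:=-\pi(x_g)$ is the left derivative of $s$ at $g$. In particular, $\pi_g>0$ for $g<\bar g$.*

*(ii) There is a bounded profile $\bar x$ with $\pi(\bar x)=0$ and $S(\bar x)=\bar s$.*

*(iii) For $\nu\ge0$, define $\bar x^\nu$ by $c'(\bar x^\nu)=c'(\bar x)+\nu/\sigma$. Then $\pi(\bar x^\nu)=\nu$, and $S(\bar x^\nu)\ge\bar s-K(\nu+\nu^2)$ for a constant $K$.*

*Proof.* See Appendix A. ∎

Thus $\bar s$ is the largest surplus available at zero exposure. The optimality condition of [1, Theorem 1], that expected marginal utility equals the retail price, says that the mechanism there has zero expected exposure.

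For $g<\bar g$, let
$$h(g)=\sqrt{s(g)-\bar s},\qquad I(g)=\int_g^{\bar g}h(u)\,du,\qquad k=\frac{h}{3I},\qquad A=\frac{2h^3}{9I}.\tag{4}$$
These functions are positive and locally Lipschitz on $(-\infty,\bar g)$. Finally, let
$$V=3I(0)^2,\qquad F(L)=\min_{0<m\le1}\left\{\frac V{m^2}+mL\right\}=\begin{cases}V+L,&L\le2V,\\[2pt] 3\,(VL^2/4)^{1/3},&L\ge2V.\end{cases}\tag{5}$$
The minimizer is $m_L=\min\{1,(2V/L)^{1/3}\}$, read as $1$ when $L=0$.

### B. The Cost of Exposure

Let $\gamma$ be a locally Lipschitz function on an open set $O$ that contains $(m_0,0)$. Consider
$$dm_t=\gamma(m_t,g_t)\,dB_t,\qquad dg_t=\gamma(m_t,g_t)\,dt,\qquad g_0=0.\tag{6}$$
A *frozen* solution is one that is stopped on leaving a neighborhood of $(m_0,0)$ with compact closure in $O$. The next lemma expresses that the consumer cannot gain by adding a small multiple of $g_t$ to its baseline.

**Lemma 2.** *For every feasible program and every frozen solution of (6),*
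$$\mathbb E[m_TR]=m_0\,\mathbb ER-\mathbb E\int_0^Tg_t\,\pi(x_t)\,dt .\tag{7}$$

*Proof.* See Appendix B. ∎

If $m$ is positive, it serves as a multiplier for the constraint $R\ge-L$. We want $g$ to reach $\bar g$ quickly. However, the speed of $g$ is also the volatility of $m$, and $m$ must stay positive. The following choice turns out to be optimal.

**Lemma 3.** *Let $\gamma=m^2k(g)$ on $O=\{m>0,\ g<\bar g\}$, and let $\zeta$ be the lifetime of the solution of (6). Put $z_t=1/(m_tk(g_t))$ and $\kappa_t=\int_0^tz_u^{-2}du$. Then $I(g_t)=I(0)e^{-3\kappa_t}$. Almost surely, $\kappa_t\to\infty$ and $g_t\to\bar g$ as $t\uparrow\zeta$. For every Borel function $\psi\ge0$,*
$$\mathbb E\int_0^\zeta\psi(g_t)\,dt=\frac{3I(0)}{m_0^2}\int_0^{\bar g}\frac{\psi(g)}{h(g)}\,dg .\tag{8}$$

*Proof.* See Appendix C. ∎

**Theorem 1.** *In the model of Section II, for all $T>0$ and $L\ge0$,*
$$J_T(L)\le\bar sT+F(L).$$

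*Proof.* See Appendix D. ∎

Since $s(0)>\bar s$, a program that recovers a fixed fraction of the gap $(s(0)-\bar s)T$ needs liability of order at least $T^{3/2}$.

**Remark 1.** The proof allows $a$ to be any function of $\xi$. Hence the bound also holds with an unknown initial baseline, weather effects or transitory noise, provided these are independent of $B$. It applies to each consumer in a population with independent drifts, by including the other consumers' information in $\xi$.

**Remark 2.** The bound also holds for discrete dates $t=1,\dots,T$ and a Gaussian random walk. The consumer can fill in a Brownian path by private randomization. The integral in (7) becomes a sum, and $s(g_t)\le\int_{t-1}^ts(g_u)\,du$ because $s(g_u)$ is nonincreasing in $u$.

## IV. An Asymptotically Optimal Self-Reported Baseline Mechanism

Theorem 1 uses only infinitesimal deviations. We now give a mechanism that attains the bound in the limit and withstands every deviation.

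### A. The Mechanism

Fix a switching date $T_1\in(0,T)$, and take $m_0=m_L$. The consumer pays an entry fee $L$, so there is no fee in the ex post individually rational case. The SO keeps two numbers, a *ceiling* $\beta_t$ and a *stake* $A_t$. They start at
$$\beta_0=\frac1{m_0k(0)},\qquad A_0=A(0).$$
Put $U_0=A_0\beta_0^3$. By (4), $U_0=2V/m_0^3=\max\{2V,L\}$.

At each date the consumer reports one number, its *headroom* $z_t\ge0$ below the ceiling. This amounts to the baseline report $f_t=a_t+\sigma(\beta_t-z_t)$. The SO prescribes a reduction $\hat x_t$. The consumer consumes $f_t-\hat x_t$ and is paid at the rate
$$C(\hat x_t)+\varphi_t ,$$
which is the discomfort of the prescribed reduction plus a bonus. If the meter departs from the prescribed consumption, all further payments stop. The reports drive a clock $\kappa_t=\int_0^tz_u^{-2}du$.

**Stage 1 (Reduction), $t<T_1$.** Define $g_t$ by $I(g_t)=I(0)e^{-3\kappa_t}$, and set
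$$\hat x_t=x_{g_t},\qquad A_t=A(g_t),\qquad \dot\beta_t=\frac1{z_t}\left(\frac{\pi_{g_t}}{3A_t}-2\right),\qquad\varphi_t=0 .$$

**Stage 2 (Payout), $T_1\le t<T$.** Hold the ceiling fixed, and set
$$A_t=A_{T_1}e^{-3(\kappa_t-\kappa_{T_1})}\frac{T-t}{T-T_1},\qquad \varphi_t=\frac{A_tz_t^3}{T-t},\qquad \hat x_t=\bar x^{\nu_t},\quad \nu_t=6A_t+\frac{3A_tz_t^2}{T-t}.$$

**Expiry.** If the clock becomes infinite in either stage, the stake is cancelled. From then on the consumer reports a value for $B_t$ directly, and the SO uses $\hat x_t=\bar x$ and $\varphi_t=0$.

These rules contain no stochastic integrals, so they apply to any measurable report path. A consumer who inflates its baseline avoids some discomfort today. But it reports less headroom, which speeds up the clock and lowers its eventual bonus.

### B. Control of Baseline Inflation

Large deviations are unprofitable when the exposure is at least three times the stake. Convexity of $s$ gives exactly this inequality.

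**Lemma 4.** *For $0\le g<\bar g$ we have $\pi_g\ge3A(g)$. Outside a countable set,*
$$A'=k\,(3A-\pi_g),\qquad k'=k^2\left(3-\frac{\pi_g}{3A}\right).\tag{9}$$

*Proof.* See Appendix E. ∎

**Theorem 2.** *In the model of Section II, every strategy in the mechanism has $\mathbb ER\le U_0-L$. The strategy that reports $f_t=b_t$ and follows the prescription is well defined and attains this value. Under it, the consumer's net benefit accrues at the rate $\varphi_t\ge0$. Hence the mechanism is feasible, has liability $L$, and has no baseline inflation.*

*Proof.* See Appendix F. ∎

### C. SO's Saving

We can now state the main result.

**Theorem 3.** *In the model of Section II, for every $L\ge0$,*
$$\lim_{T\to\infty}\big(J_T(L)-\bar sT\big)=F(L).$$
*The mechanism of Section IV-A approaches this value as first $T$ and then $T_1$ tend to infinity.*

*Proof.* See Appendix G. ∎

For quadratic utility, every quantity is explicit.

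**Corollary 1.** *Let $c(x)=x^2/(2d)$.*

*(i) We have*
$$\bar s=\frac d2\int_0^1(w-\bar w)^2\,dj,\qquad V=\frac{3\,d^3\bar w^4}{8\,\sigma^2}.$$

*(ii) Suppose a feasible, ex post individually rational program of any length delivers an expected net reduction $X=\mathbb E\int_0^T\int_0^1x_t\,dj\,dt\ge0$. Then*
$$\mathbb EP\ \ge\ \left(\frac9{32}\right)^{1/3}\frac{\sigma^{2/3}}{d}\,X^{4/3},$$
*and the constant is best possible.*

*(iii) Let $L=0$. Under truthful reporting in Stage 1, the average reduction over the slots is $d\bar w\,e^{-3\kappa_t/2}$, and $z$ is a Bessel process of dimension zero. The probability of expiry by a date $t\le T_1$ is $\exp\!\big(-9d^2\bar w^2/(8\sigma^2t)\big)$.*

*Proof.* See Appendix H. ∎

By (ii), the average cost of a unit of net reduction grows at least as the cube root of the total amount bought. Spreading the purchase over a longer period does not remove this effect.

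Here is an example with illustrative numbers. Let $w$ be constant. Then $V$ equals the first-best saving over a period of $\frac34(dw/\sigma)^2$. Suppose that the efficient reduction $dw$ is 15% of the load, and that the baseline drifts with a standard deviation of 10% of the load over one year. No ex post individually rational program can then save more in total than the first best saves in 1.7 years. For large $T_1$, the median date of expiry in our mechanism is about 3.7 years.

## V. Rebate-Only Programs and Off-Peak Readings

We now test the boundedness of the saving against two features of conventional programs.

### A. Rebate-Only Programs

A peak time rebate promises only that $P\ge0$. This is weaker than ex post individual rationality, because some discomfort may go unpaid. The next result applies to any rule for computing the baseline from past readings, including moving averages with an adjustment factor.

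**Theorem 4.** *In the model of Section II, let $c(x)=x^2/(2d)$ and let $w$ be constant. Every feasible program with $P\ge0$ almost surely satisfies $J\le7d^3w^4/\sigma^2$, whatever its length.*

*Proof.* See Appendix I. ∎

Our mechanism with $L=0$ has $P\ge0$. So the best constant here lies between $3/8$ and $7$.

### B. Hours With Their Own Drift

For quadratic utility and nonconstant $w$, the positive rate $\bar s$ comes from moving load between slots that share one drift. This disappears when the drifts have a nonsingular covariance.

Let there be $n$ slots, with $b_t=a_t+\Sigma^{1/2}B_t$. Here $B$ is an $n$-dimensional Brownian motion and $\Sigma$ is positive definite. For $x\in\mathbb R^n$, let
$$C(x)=\frac{|x|^2}{2d},\qquad S(x)=w^\top x-C(x),\qquad\pi(x)=\frac{\Sigma^{1/2}x}d ,$$
where $w\ne0$. Programs are defined as before.

**Theorem 5.** *In this model, for all $T$ and $L$, we have $J_T(L)\le F(L)$, where $F$ is given by (5) with*
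$$V=\tfrac38\,d^3\big(w^\top\Sigma^{-1/2}w\big)^2 .$$

*Proof.* See Appendix J. ∎

If $w$ is an eigenvector of $\Sigma$, this bound is attained in the limit by applying our mechanism to the component of load along $w$. We do not claim that it is tight otherwise.

## VI. Conclusion

We found the exact long-run value of incentive-based DR for a risk-neutral consumer with a Brownian private baseline and bounded liability. A mechanism that asks only for a baseline report attains this value in the limit. For quadratic utility and identical events, the value is finite. In that setting, a saving that grows in proportion to the program's length requires either growing liability or information about the baseline that the consumer cannot influence.

Our mechanism needs the initial baseline, $c$ and $\sigma$ to be known. It also defers the bonus to the end, which relies on risk neutrality and patience. The exact values with discounting, with a mean-reverting baseline, and for rebate-only programs remain open.

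## Appendix

We use standard stochastic calculus as in [22]. We write $\mathcal E(N)=\exp(N-\frac12\langle N\rangle)$ for a continuous local martingale $N$. Almost surely, $\mathcal E(N)$ has a positive limit where $\langle N\rangle$ stays finite, and tends to zero where $\langle N\rangle$ diverges.

### A. Proof of Lemma 1

The function $x\mapsto w(j)x-c(x)-g\sigma c'(x)$ tends to $-\infty$ as $|x|\to\infty$, uniformly in $j$ and in bounded $g$. Its maximizers therefore form a compact set, bounded uniformly in the same sense. Let $x_g^+(j)$ and $x_g^-(j)$ be the largest and smallest maximizers. They are semicontinuous functions of $(w(j),g)$, hence measurable, and both profiles attain (3).

The pointwise maximum is convex in $g$. By Danskin's theorem, its left and right derivatives are $-\sigma c'(x_g^+(j))$ and $-\sigma c'(x_g^-(j))$. Integrating over $j$, we find that $s$ is convex with one-sided derivatives $-\pi(x_g^+)$ and $-\pi(x_g^-)$.

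At $g=0$ the maximizer is unique and solves $c'(x)=w(j)$. Thus $s'(0)=-\sigma\bar w<0$. The profile $x\equiv-1$ has negative exposure, so $s(g)\to\infty$ as $g\to\infty$. Hence $\bar g$ exists and is positive. Taking $x_g=x_g^+$ gives (i).

Since $\bar g$ is a minimizer, $\pi(x_{\bar g}^+)\ge0\ge\pi(x_{\bar g}^-)$. Consider the profile equal to $x_{\bar g}^+$ on $[0,p]$ and to $x_{\bar g}^-$ on $(p,1]$. It attains (3) at $\bar g$, and its exposure is continuous in $p$. Some $p$ gives exposure zero, which proves (ii).

For (iii), the exposure is immediate. The bound on $S$ follows from $|\bar x^\nu-\bar x|\le\nu/(\sigma c_1)$, from $c''\le c_2$, and from the boundedness of $w$ and $\bar x$.

### B. Proof of Lemma 2

Write $\gamma_t$ for the coefficient in (6), set to zero after freezing. Then $m$, $g$ and $\gamma$ are bounded adapted functionals of $B$.

For $|\epsilon|\le1$, let $(\tilde m,\tilde g)$ be the strong solution of (6) with $dB$ replaced by $dB+\epsilon\gamma(\tilde m,\tilde g)\,dt$, frozen in the same way. Put $\tilde B=B+\epsilon\tilde g$. By Girsanov's theorem, $\tilde B$ is a Brownian motion under an equivalent measure. By pathwise uniqueness, $(\tilde m,\tilde g)$ is the same functional of $\tilde B$ as $(m,g)$ is of $B$. Hence $B=\tilde B-\epsilon g(\tilde B)$, and the law of $\tilde B$ has density
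$$Z_\epsilon=\exp\left(\epsilon(m_T-m_0)-\frac{\epsilon^2}2\int_0^T\gamma_t^2\,dt\right)$$
with respect to Wiener measure. Also, $\tilde B$ is independent of $\xi$.

If the consumer runs its strategy on $\tilde B$, its true reduction is $x_t(\tilde B,\xi)-\epsilon\sigma g_t(\tilde B)$. Its expected net benefit is therefore
$$\Psi(\epsilon)=\mathbb E\left[Z_\epsilon\left(P-\int_0^TC(x_t-\epsilon\sigma g_t)\,dt\right)\right].$$
Both $Z_\epsilon$ and $\partial_\epsilon Z_\epsilon$ are bounded. Moreover, $P$ is integrable, $x$ is square integrable, and $c'$ is Lipschitz. So the deviation has finite expected discomfort, and we may differentiate under the expectation. Feasibility makes $\epsilon=0$ a maximizer, and thus
$$0=\Psi'(0)=\mathbb E[(m_T-m_0)R]+\mathbb E\int_0^Tg_t\,\pi(x_t)\,dt .$$

The same proof applies in the model of Section V-B. There $\gamma$ and $g$ take values in $\mathbb R^n$, their products with $dB$, $\gamma$ and $\pi$ are inner products, and $\Sigma^{1/2}$ replaces $\sigma$.

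### C. Proof of Lemma 3

Since $h=3Ik$, we have $\frac{d}{dt}I(g_t)=-hm^2k=-3I(g_t)/z_t^2$. This gives the formula for $I(g_t)$. Also $m=m_0\mathcal E(N)$, where $N=\int dB/z$ and $\langle N\rangle=\kappa$.

On the event $\kappa_{\zeta-}<\infty$, the pair $(m,g)$ converges to a point of $O$. If $\zeta<\infty$, this contradicts the definition of the lifetime. If $\zeta=\infty$, then $\dot\kappa=m^2k^2$ has a positive limit, which is again a contradiction. So $\kappa_{\zeta-}=\infty$ almost surely, and $g_t\to\bar g$.

By the Dambis–Dubins–Schwarz theorem, $N_t=W_{\kappa_t}$ for a Brownian motion $W$. The process $g_t$ reaches a level $g$ at the deterministic clock value $\kappa=\frac13\log(I(0)/I(g))$. At that moment,
$$\mathbb E[m^{-2}]=m_0^{-2}\,\mathbb E\,e^{-2W_\kappa+\kappa}=m_0^{-2}e^{3\kappa}=\frac{I(0)}{m_0^2I(g)} .$$
Substitute $dt=dg/(m^2k(g))$, apply Tonelli's theorem, and use $Ik=h/3$. This gives (8).

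### D. Proof of Theorem 1

Take the process of Lemma 3 with $m_0=m_L$. Freeze it along a sequence of sets that exhausts $O$, and call the results $(m^N,g^N)$. Since $m_T^N>0$ has mean $m_0$ and $R+L\ge0$, Lemma 2 gives
$$0\le\mathbb E[m_T^N(R+L)]=m_0(\mathbb ER+L)-\mathbb E\int_0^Tg^N_t\,\pi(x_t)\,dt .$$
Add this to (2). Using (3) and $(1-m_0)\mathbb ER\ge0$, we obtain
$$J\le\mathbb E\int_0^Ts(g_t^N)\,dt+m_0L .\tag{10}$$
As $N\to\infty$, $g_t^N$ tends to $g_t$ for $t<\zeta$, and to $\bar g$ for $t\ge\zeta$. By bounded convergence and (8) with $\psi=h^2$,
$$J\le\bar sT+\mathbb E\int_0^\zeta h(g_t)^2\,dt+m_0L=\bar sT+\frac V{m_0^2}+m_0L=\bar sT+F(L).$$

### E. Proof of Lemma 4

Since $-\pi_g$ is a subgradient of $s$, we have $s(g+v)-\bar s\ge h(g)^2-\pi_gv$. Taking $v=\bar g-g$ shows that $h(g)^2/\pi_g\le\bar g-g$. Therefore
$$I(g)\ge\int_0^{h(g)^2/\pi_g}\sqrt{h(g)^2-\pi_gv}\;dv=\frac{2h(g)^3}{3\pi_g},$$
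which is the inequality $\pi_g\ge3A(g)$.

Outside a countable set, $2hh'=-\pi_g$. Together with $I'=-h$, this gives
$$A'=-\frac{\pi_gh}{3I}+\frac{Ah}I,\qquad k'=-\frac{\pi_g}{6hI}+3k^2 .$$
These are the identities (9).

### F. Proof of Theorem 2

Write $\pi_t=\pi(\hat x_t)$. Put $\rho_t=0$ in Stage 1 and $\rho_t=z_t^2/(T-t)$ in Stage 2. For any report path and almost every date before expiry, $z>0$ and
$$\dot A=\frac{(3+2\rho)A-\pi}{z^2},\qquad\dot\beta=\frac1z\left(\frac\pi{3A}-2-\rho\right),\qquad\varphi=\rho Az,\qquad\pi\ge(3+2\rho)A .\tag{11}$$
In Stage 1, this follows from Lemma 4, because $g_t$ is strictly increasing with $\dot g=1/(kz^2)$. In Stage 2, it follows from $\pi=(6+3\rho)A$. In particular, $A_t\le A_0$.

*Step 1: No strategy earns more than $U_0-L$.* Let $y_t=\beta_t-B_t$ be the true headroom. A consumer who follows the prescription has true reduction $\hat x-\sigma(y-z)$. By convexity of $c$, its net benefit accrues at the rate
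$$C(\hat x)+\varphi-C\big(\hat x-\sigma(y-z)\big)\le\varphi+\pi\,(y-z).\tag{12}$$
The function $y_+^3$ is twice continuously differentiable. By Itô's formula,
$$d(Ay_+^3)=D\,dt-3Ay_+^2\,dB,\qquad D=\dot Ay_+^3+3Ay_+^2\dot\beta+3Ay_+ .$$
For $y\ge0$, put $r=y/z$. By (11),
$$\begin{aligned}D+\varphi+\pi(y-z)&=z\Big[\big((3+2\rho)A-\pi\big)r^3+\big(\pi-(6+3\rho)A\big)r^2+(3A+\pi)r+\rho A-\pi\Big]\\&=-z\,(r-1)^2\Big[\big(\pi-(3+2\rho)A\big)r+\pi-\rho A\Big]\ \le\ 0 .\end{aligned}\tag{13}$$
For $y<0$ we have $D=0$ and $\varphi+\pi(y-z)\le(\rho A-\pi)z\le0$.

Let $\tau$ be the earliest of $T$, expiry, and the first departure from the prescription. Let
$$\tau_N=\tau\wedge(T-1/N)\wedge\inf\{t:\kappa_t\ge N\},$$
so that $\tau_N\uparrow\tau$. On $[0,\tau_N]$, the Stage 1 variable $g_t$ stays a fixed distance below $\bar g$, and $\int dt/z\le\sqrt{TN}$. So $\beta$ is bounded there, and the stopped stochastic integral is a martingale. By (12), (13) and $Ay_+^3\ge0$,
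$$\mathbb E\int_0^{\tau_N}\big(C(\hat x_t)+\varphi_t\big)\,dt\le U_0+\mathbb E\int_0^{\tau_N}C(x_t)\,dt .$$
Let $N\to\infty$ by monotone convergence. The right side stays finite.

After $\tau$, the rate of net benefit is at most zero. After expiry this follows from convexity as in (12), since $\pi(\bar x)=0$. After a departure from the prescription, no payments are made. Subtracting the fee gives $\mathbb ER\le U_0-L$.

*Step 2: Truthful reporting is well defined.* In Stage 1, let the consumer report the process $z$ of Lemma 3. The mechanism's $g_t$ then coincides with the one in that lemma. Since $d(1/m)=-k\,dB+mk^2dt$, equation (9) gives
$$dz=-dB+\frac1z\left(1-\frac{k'}{k^2}\right)dt=-dB+\frac1z\left(\frac{\pi_g}{3A}-2\right)dt=d(\beta-B).$$
As $z_0=\beta_0$, we have $z=y$, so the report is truthful.

In Stage 2, the consumer reports $z=\beta_{T_1}-B$ until this reaches zero. Since $z=z_{T_1}\mathcal E(-\int_{T_1} dB/z)$, that happens exactly when the clock diverges. After expiry the consumer reports $B_t$.

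*Step 3: Truthful reporting earns $U_0-L$.* Put $U=Az^3$ and $Y=3Az^2$. By (11) and Itô's formula, before expiry,
$$dU=-\varphi\,dt-Y\,dB,\qquad dY=-\pi\,dt-6Az\,dB .\tag{14}$$
The first equation gives $U\le U_0\,\mathcal E(-3\int dB/z)$, so $U\to0$ at expiry. Then $Y=3A^{1/3}U^{2/3}\to0$ as well. The two stochastic integrals in (14), with their signs, are bounded below and so converge at expiry. Thus (14) holds on all of $[0,T)$ if we set $A=U=Y=0$ after expiry.

We use the following estimate, which follows from Itô's formula, localization and Fatou's lemma. Let $H\ge0$ be a continuous process with nonpositive drift and $d\langle H\rangle\le12A_0H\,dt$. Then for $u\le t$,
$$\mathbb EH_t\le\mathbb EH_u,\qquad\mathbb EH_t^2\le\mathbb EH_u^2+12A_0(t-u)\,\mathbb EH_u .\tag{15}$$
This applies to $Y$, because $(6Az)^2=12AY$. Hence $\mathbb E\int_0^TY^2dt<\infty$, and $U+\int\varphi\,dt$ is a martingale bounded in $L^2$. As $t\uparrow T$, either expiry occurs, or $A_t\to0$ while $z_t$ stays bounded. So $U_t\to0$, and $\mathbb E\int_0^T\varphi\,dt=U_0$. The truthful consumer has $R=\int_0^T\varphi\,dt-L\ge-L$, with mean $U_0-L\ge0$.

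*Step 4: The truthful strategy has finite expected discomfort.* Outside Stage 2 the profiles are bounded. In Stage 2 it suffices to bound $\mathbb E\int\pi^2dt$. Let $\ell=T-T_1$, $\hat A=A\ell/(T-t)$ and $\hat Y=3\hat Az^2$. Then
$$\pi=6A+\hat Y/\ell,\qquad d\hat Y=-6\hat A\,dt-6\hat Az\,dB,\qquad\hat A\le A_0 .$$
So (15) applies to $\hat Y$ from date $T_1$, where $\hat Y_{T_1}=Y_{T_1}$. By (14), $\mathbb E\int_{T_1}^T\pi\,dt\le\mathbb EY_{T_1}$. Also $\pi^2\le12A_0\pi+2\hat Y^2/\ell^2$. Combining these facts,
$$\mathbb E\int_{T_1}^T(\pi+\pi^2)\,dt\le(1+24A_0)\,\mathbb EY_{T_1}+\frac{2\,\mathbb EY_{T_1}^2}{T-T_1}<\infty .\tag{16}$$
This also shows that $P$ is integrable.

### G. Proof of Theorem 3

By Theorem 1, we only need a lower bound on the saving of the mechanism. In Stage 1, $S(x_g)-\bar s=h(g)^2+g\pi_g$. After expiry, $S(\bar x)=\bar s$. By (2), Theorem 2, Lemma 1(iii) and (16),
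$$J-\bar sT\ \ge\ \mathbb E\int_0^{T_1\wedge\zeta}\big(h(g_t)^2+g_t\pi_{g_t}\big)dt-(U_0-L)-K\left[(1+24A_0)\mathbb EY_{T_1}+\frac{2\,\mathbb EY_{T_1}^2}{T-T_1}\right].$$
The Stage 1 processes are those of Lemma 3, and they depend on neither $T$ nor $T_1$. So the last fraction vanishes as $T\to\infty$.

The function $h$ is absolutely continuous on $[0,\bar g]$, vanishes at $\bar g$, and satisfies $\pi_g/h=-2h'$ almost everywhere. Hence
$$\int_0^{\bar g}\frac{\pi_g}h\,dg=2h(0),\qquad\int_0^{\bar g}\frac{g\pi_g}h\,dg=2I(0).$$
By (8), the first identity gives $\mathbb E\int_0^\zeta\pi_{g_t}dt=6I(0)h(0)/m_0^2$. This equals $3A_0\beta_0^2=Y_0$. By (14),
$$\mathbb EY_{T_1}\le Y_0-\mathbb E\int_0^{T_1\wedge\zeta}\pi_{g_t}\,dt\ \longrightarrow\ 0\qquad(T_1\to\infty).$$
By (8) and the second identity, the first term of the lower bound increases to $9I(0)^2/m_0^2=3V/m_0^2$. Therefore
$$\liminf_{T\to\infty}\big(J_T(L)-\bar sT\big)\ge\frac{3V}{m_0^2}-\frac{2V}{m_0^3}+L .$$
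For $L\le2V$ we have $m_0=1$, and the right side is $V+L$. For $L\ge2V$ we have $m_0^3=2V/L$, and it is $3(VL^2/4)^{1/3}$. In both cases it equals $F(L)$.

### H. Proof of Corollary 1

(i) The maximizer in (3) is $x_g=dw-\sigma g$, and $s(g)=\frac1{2d}\int_0^1(dw-\sigma g)^2dj$. Hence $\bar g=d\bar w/\sigma$ and $h(g)=\sigma(\bar g-g)/\sqrt{2d}$. The values of $\bar s$ and $V$ follow.

(ii) Feasibility does not depend on $w$. So Theorem 1 gives $wX-\mathbb EP\le3d^3w^4/(8\sigma^2)$ for every constant $w>0$. For $X>0$, take $w^3=2\sigma^2X/(3d^3)$. For $X=0$, use $P\ge0$. If the inequality held with a larger constant, then for constant $w$ the saving $wX-\mathbb EP$ would be bounded by a number smaller than $V$. This contradicts Theorem 3.

(iii) Here $I$ is proportional to $(\bar g-g)^2$, so $\bar g-g_t=\bar ge^{-3\kappa_t/2}$. Also $k=2/(3(\bar g-g))$ and $\pi_g=9A/2$. Thus $z_0=3\bar g/2$ and $dz=-dt/(2z)-dB$. The process $z^2$ is a squared Bessel process of dimension zero, and the clock diverges when it is absorbed at zero. Absorption occurs by date $t$ with probability $\exp(-z_0^2/(2t))$ [22, Ch. XI].

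### I. Proof of Theorem 4

Let $\lambda=\bar g-g$, where $\bar g=dw/\sigma$. In (6), take $O=\{0<m<1,\ \lambda>0\}$, $m_0=2/5$, and
$$\gamma=\frac{4\chi(m)}{\lambda\chi''(m)},\qquad\chi(m)=\frac1{2m^2}+\frac3{4(1-m)^3}.$$
Let $\tau_N$ be the freezing times along an exhaustion of $O$, and let $\zeta$ be their limit.

For a frozen solution, $m$ is a bounded martingale and $x$ is adapted. So $\mathbb E[m_TC(x_t)]=\mathbb E[m_tC(x_t)]$. By Lemma 2,
$$0\le\mathbb E[m_TP]=m_0\mathbb ER+\mathbb E\int_0^T\big(m_tC(x_t)-g_t\pi(x_t)\big)dt .$$
Add this to (2), use $\mathbb ER\ge0$, and maximize the integrand over $x$. This gives
$$J\le\frac{\sigma^2}d\,\mathbb E\int_0^T\eta_{t\wedge\tau_N}\,dt,\qquad\eta=\frac{\lambda^2}{2(1-m)} .$$

The process $G=\lambda^4\chi(m)$ has drift $-8\lambda^2\chi^2/\chi''$. This is at most $-\eta$, because
$$16(1-m)\chi^2-\chi''=\frac1{m^4}\left(1-4m+\frac{12m^2}{(1-m)^2}\right)\ge\frac{1-4m+12m^2}{m^4}>0 .$$
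Hence $\mathbb EG_{\tau_N\wedge T}+\mathbb E\int_0^{\tau_N\wedge T}\eta\,dt\le G_0$, and
$$J\le\frac{\sigma^2}d\Big(G_0+T\,\mathbb E\big[\eta_{\tau_N}\mathbf 1_{\{\tau_N\le T\}}\big]\Big).$$

We show that the last expectation tends to zero. Since $\eta^2\le(1-m)G/3$, its integrand is bounded in $L^2$, so almost sure convergence suffices. If $\zeta>T$, the indicator is eventually zero. If $\zeta\le T$, the nonnegative local supermartingales $m$ and $G$ have finite limits at $\zeta$, and $(m,\lambda)$ tends to the boundary of $O$. If $m\to1$, then $\eta\to0$ by the bound on $\eta^2$. Otherwise $\lambda\to0$, either directly or because $m\to0$ with $G$ bounded, and again $\eta\to0$.

Finally, $G_0=\bar g^4\chi(2/5)$ and $\chi(2/5)<7$.

### J. Proof of Theorem 5

Put $\lambda=dw-\Sigma^{1/2}g$, so that $s(g)=|\lambda|^2/(2d)$. Let $Q=\lambda^\top\Sigma^{-1/2}\lambda$. In the vector form of (6), take $O=\{m>0,\ \lambda\ne0\}$, $m_0=m_L$, and
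$$\gamma=\frac{2m^2}{3Q}\,\lambda .$$
Inequality (10) holds as before.

Since $\dot\lambda=-\Sigma^{1/2}\gamma$, the norm $|\lambda|$ is nonincreasing, and $\frac{d}{dt}Q^2=-\frac83m^2|\lambda|^2$. The drift of $m^{-2}$ is $3|\gamma|^2/m^4=4|\lambda|^2/(3Q^2)$. Hence $G=3Q^2/(8dm^2)$ has drift $-s(g)$. If $\zeta$ is the lifetime of the solution, it follows that
$$\mathbb E\int_0^\zeta s(g_t)\,dt\le G_0=\frac V{m_0^2}.$$

On the event $\zeta<\infty$, both $m$ and $G$ have finite limits, and either $\lambda\to0$ or $m\to0$. In the second case $Q\to0$ because $G$ is bounded. So $\lambda\to0$ in both cases, and $s(g_t^N)\to0$ for $t\ge\zeta$. Bounded convergence in (10) gives $J\le V/m_0^2+m_0L=F(L)$.
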